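# Relative Density of the Random $r$-Factor Proximity Catch Digraph: Limit Theorems Simultaneous in $r$ and Uniform in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative density of the $r$-factor proximity catch digraph is used to test spatial patterns. Ceyhan, Priebe, and Wierman showed that for uniform data in a triangle it is asymptotically normal for each fixed $r$, and they computed its mean and asymptotic variance. This article treats all $r$ at once, in every dimension $d\ge2$. The mean and variance are derived for all $d$. The standardized relative density, as a process in $r$, is coupled with a single Gaussian process. The error at $r$ is $m^{-1/2}$ up to a power of $\log m$, where $m$ is the sample size times the smaller of the probabilities of an arc and of its absence. The constant is absolute, and the exponent $1/2$ is best possible. The supremum over all $r\ge1$ has an explicit Gumbel limit, the same in every dimension below the sample size $n$. The resulting test needs no choice of $r$. It detects segregation with forbidden volume at the sharp threshold $\frac94n^{-1}\log\log n$, whereas a fixed $r$ requires order $n^{-1/2}$.

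## 1 Introduction

Catch digraphs summarize the positions of one class of points relative to another. Priebe, DeVinney, and Marchette (2001) introduced the class cover catch digraph. Ceyhan and Priebe (2005) introduced the $r$-factor, or proportional-edge, digraph and tested for segregation and association with its domination number. Ceyhan, Priebe, and Wierman (2006), henceforth CPW, used its relative density $\rho_n(r)$. Their Theorem 2 states that for uniform data in a triangle and fixed $r\in[1,\infty)$,
$$R_n(r):=\frac{\sqrt n\,(\rho_n(r)-\mu(r))}{\sqrt{\nu(r)}}\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1),\tag{1}$$
with explicit $\mu$ and $\nu$.

Analogues are available for central similarity digraphs (Ceyhan, Priebe, and Marchette, 2007; Ceyhan, 2010b), for the underlying graphs (Ceyhan, 2010a), and on the line (Ceyhan, 2012). In these results the expansion parameter and the dimension are fixed. Normality for $d\ge3$ has been noted, but we know of no formulas for the moments there.

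Fixing $r$ is a real restriction. CPW found that the Pitman efficacy against segregation is unbounded as $r\to\infty$, but that large $r$ makes the null distribution severely skewed. The limit (1) does not say how large $r$ may be, and it does not allow $r$ to be chosen from the data.

This article settles both questions. Section 3.1 gives the moments in every dimension. The main result, in Section 3.2, is a nonasymptotic form of (1) that is simultaneous in $r$ and uniform in $d$. Section 3.3 gives the limit law of $\sup_rR_n(r)$, and Section 3.4 the power of the corresponding test. Section 3.5 treats a random and growing number of Delaunay cells. Related work on empirical processes is discussed in Section 4.

## 2 Preliminaries

Throughout, $d,n\ge2$ and $k=d+1$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants implied by $\asymp$ are also absolute.

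### 2.1 $r$-Factor Proximity Maps and Digraphs

Let $T\subset\mathbb R^d$ be a simplex, and let $\lambda_0(x),\dots,\lambda_d(x)$ be the barycentric coordinates of $x\in T$. Let $v(x)$ be the index of the largest coordinate, with ties broken arbitrarily. For $r\ge1$ the proximity region of $x$ is
$$N^r(x)=\{z\in T:\ 1-\lambda_{v(x)}(z)\le r\,(1-\lambda_{v(x)}(x))\}.$$
For $d=2$ this is the region of CPW. The digraph on $X_1,\dots,X_n$ has an arc from $X_i$ to $X_l$, $l\ne i$, when $X_l\in N^r(X_i)$. Its relative density $\rho_n(r)$ is the number of arcs divided by $n(n-1)$.

Put
$$U_i=(1-\lambda_i)^d,\qquad V=k\min_iU_i,\qquad t=t(r)=k\,r^{-d}\in(0,k].$$
We use $r$ and $t$ interchangeably as the parameter. The indicator that the arc from $x$ to $z$ is absent is
$$q_t(x,z)=\mathbf I\{V(x)<t\,U_{v(x)}(z)\}.$$

### 2.2 Null and Alternative Hypotheses

Under $H_0$ the $X_i$ are independent copies of a uniform point $X$ in $T$. This is assumed unless stated otherwise. The construction uses only barycentric coordinates, so the law of the process $\rho_n(\cdot)$ does not depend on $T$, as in Theorem 1 of CPW.

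Under the segregation alternative $H^S(\delta)$, the $X_i$ are independent and uniform on $\{V>\delta\}$. Thus a corner of relative volume $\delta/k$ is forbidden at each vertex. For $d=2$ this is the alternative $H^S_\epsilon$ of CPW, with $\delta=4\epsilon^2$.

### 2.3 Relative Density

Each $U_i(X)$ is uniform on $[0,1]$. By symmetry, $v(X)$ is uniform and independent of $V(X)$. Let $G$ be the distribution function of $V(X)$, and let $\bar G=1-G$. Then
$$a_t(x):=\mathbf Eq_t(x,X)=\Big(1-\frac{V(x)}t\Big)_+,\qquad b_t(x):=\mathbf Eq_t(X,x)=\frac1k\sum_{i=0}^dG(tU_i(x)).$$
These definitions make sense for all $t>0$. Let $f_t=a_t+b_t$, and write $\tilde\phi=\phi-\mathbf E\phi(X)$ for a function $\phi$ on $T$.

If $h_{12}$ counts the arcs between $X_1$ and $X_2$, the quantities in (1) are
$$\mu(r)=\tfrac12\mathbf Eh_{12}=\int_0^1\bar G(tu)\,du,\qquad \nu(r)=\mathbf{Cov}[h_{12},h_{13}]=\mathbf{Var}f_t(X).\tag2$$
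With $\tilde q_t(x,z)=q_t(x,z)-a_t(x)-b_t(z)+\mathbf Ea_t(X)$, Hoeffding's decomposition reads
$$n(\mu-\rho_n)=S_n(t)+D_n(t),\qquad S_n(t)=\sum_i\tilde f_t(X_i),\quad D_n(t)=\frac1{n-1}\sum_{i\ne l}\tilde q_t(X_i,X_l).\tag3$$

## 3 Asymptotic Distribution Simultaneously in $r$

### 3.1 Mean and Variance in Any Dimension

For $x,y\in[0,1]$ let
$$F(y)=\sum_{j=0}^k(-1)^j\binom kj(1-jy)_+^d,\qquad F_1(x,y)=\mathbf I\{x\le y\}\,d\sum_{j=0}^d(-1)^j\binom dj(1-x-jy)_+^{d-1}.$$
Also let $\pi_d(x)=d(1-x)^{d-1}$, $y_r(x)=1-(1-x)/r$, and $\Psi=F\circ y_r$.

**Theorem 1:** *For all $d\ge2$ and $r\ge1$, we have $\mu(r)=\int_0^1\Psi(x)\pi_d(x)\,dx$ and*
$$\begin{aligned}\nu(r)={}&\int_0^1\Big[2(1-x)^d+\frac{\Psi(x)}k\Big]\Psi(x)\pi_d(x)\,dx+2\int_0^1\!\!\int_0^1\Psi(x)F_1(x,y_r(z))\pi_d(z)\,dx\,dz\\&+\frac{d^2(d-1)}k\int_0^1\!\!\int_0^{1-z}\Psi(x)\Psi(z)(1-x-z)^{d-2}dx\,dz-4\mu(r)^2.\end{aligned}$$
*For $r\ge2$, with $\gamma_j=(-1)^j\binom dj/\binom{d+j-1}j$, these become $\mu(r)=1-k/(2r^d)$ and*
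$$\nu(r)=\frac k{3r^d}+\frac k{r^{2d}}\Big[\frac13-k+\sum_{j=0}^d\frac{\gamma_jd^2}{2d+j}\Big(1+\frac{2d}{(d+j)r^j}\Big)\Big]+\frac k{3r^{3d}}.\tag4$$
*Uniformly in $d\ge2$ and $r\ge1$,*
$$\mu(1-\mu)\asymp\min(t,t^{-1}),\qquad \nu\asymp\min(t,t^{-2}).\tag5$$

The derivation is in Appendix 1.

For $d=2$, (4) equals $(15r^4-11r^2-48r+25)/(15r^6)$, in agreement with CPW. For a tetrahedron and $r\ge2$ it gives
$$\mu(r)=1-\frac2{r^3},\qquad\nu(r)=\frac4{3r^3}+\frac{17}{420r^6}-\frac{54}{7r^7}+\frac{27}{10r^8}+\frac{14}{15r^9}.$$

### 3.2 Gaussian Approximation Under the Null Hypothesis

Define the effective sample size
$$m=m(r)=n\min(t,t^{-1}).$$
By (5), $m\asymp n\mu(1-\mu)$.

**Theorem 2:** *There is an absolute constant $C$ with the following property. For all $n,d\ge2$, the sample can be coupled with a continuous centered Gaussian process $Z$, with $\mathbf{Cov}[Z(r),Z(r')]=\mathbf{Corr}[f_{t(r)}(X),f_{t(r')}(X)]$, so that*
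$$\mathbf E\sup_{r\ge1:\ m(r)\ge1}\ \frac{m(r)}{\log^6(e\,m(r))}\,\big|R_n(r)-Z(r)\big|^2\le C.$$

Each $Z(r)$ is standard normal, so (1) follows on taking $d=2$ and one value of $r$. More generally, $R_n-Z\to0$ in mean square, uniformly on any set of parameters on which $\inf m\to\infty$. The dimension may grow with $n$. For fixed $d$ this covers $1\le r\le r_n$ whenever $r_n=o(n^{1/d})$.

Neither the power of $m$ nor the range can be improved.

**Proposition 1:** *(a) There are absolute $t_0,c>0$ such that, if $t\le t_0$ and $m\ge1$, then $\|R_n(r)-Z\|_2\ge c\,m^{-1/2}$ for every coupling with a standard normal variable $Z$.*

*(b) If $n\to\infty$ while $m$ stays bounded, no such couplings have $\|R_n(r)-Z\|_2\to0$.*

Both results are proved in Appendix 3, using the inequalities of Appendix 2.

### 3.3 The Supremum over All $r$

Let $M_n^\pm=\sup_{1\le r<\infty}(\pm R_n(r))$ and $u_n(x)=\sqrt{2\log\log n+2x}$.

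**Theorem 3:** *For any sequence of dimensions $2\le d_n<n$ and all $x,y\in\mathbb R$,*
$$P\big(M_n^+\le u_n(x),\ M_n^-\le u_n(y)\big)\longrightarrow\exp\Big(-\frac{\sqrt3}{4\pi}\big(e^{-x}+e^{-y}\big)\Big).$$

The proof is in Appendix 4. The range of $r$ is not truncated: the suprema include the values at which the normal approximation fails.

### 3.4 The Test and Its Power Under Segregation

Fix $\alpha\in(0,1)$ and let $x_\alpha=\log\frac{\sqrt3}{4\pi}-\log\log\frac1{1-\alpha}$. By Theorem 3, the *supremum test*, which rejects when $M_n^+>u_n(x_\alpha)$, has asymptotic level $\alpha$.

**Theorem 4:** *Fix $d$, and consider the alternatives $H^S(\delta_n)$.*

*(a) For fixed $r$, the power of the test that rejects when $R_n(r)>\Phi^{-1}(1-\alpha)$ tends to $\alpha$ if $\delta_n=o(n^{-1/2})$.*

*(b) Let $\delta_n=\theta n^{-1}\log\log n$ with $\theta>0$. The power of the supremum test tends to $1$ if $\theta>9/4$, and to $\alpha$ if $\theta<9/4$.*

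The proof, in Appendix 5, also shows that no test has nontrivial limiting power when $\delta_n=o(1/n)$. The supremum test is therefore within a factor of order $\log\log n$ of the best possible rate.

### 3.5 Multiple Simplex Case

Let $\mathcal Y$ be a possibly random point set with $J$ Delaunay simplices. Suppose that, given $\mathcal Y$, the $X_i$ are independent and uniform on its convex hull. Corollary 1 of CPW conditions on a fixed tessellation, and its limit law depends on the cell areas. This dependence can be removed by weighting the cells differently.

Discard the cells with fewer than two sample points. For each remaining cell $\sigma$, let $n_\sigma$ be its number of points and $\rho_\sigma(r)$ its relative density. Put
$$n'=\sum_\sigma n_\sigma,\qquad\bar\rho(r)=\sum_\sigma\frac{n_\sigma}{n'}\rho_\sigma(r),\qquad\bar R(r)=\frac{\sqrt{n'}\,(\bar\rho(r)-\mu(r))}{\sqrt{\nu(r)}}.$$

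**Corollary 1:** *If $P\big(J(d+\log^2n)\le n/2\big)\to1$, then the conclusion of Theorem 3 holds unconditionally with $\bar R$ in place of $R_n$, whatever the law of $\mathcal Y$.*

The proof is in Appendix 5.

## 4 Discussion

For fixed $d$, weak convergence of the unstandardized process $\sqrt n(\rho_n-\mu)$ follows from the theory of $U$-processes (Nolan and Pollard, 1988). This gives no rate, and it does not control $R_n$ for large $r$, where $\nu(r)\to0$. At a single $r$, a rate follows from Callaert and Janssen (1978). The general empirical process couplings of Rio (1994) and Cattaneo and Yu (2024) have rates $n^{-1/(2d)}$ and $n^{-1/d}$, up to logarithms, for $d\ge2$. Chen and Kato (2020) approximate the supremum of a $U$-process rather than its path.

The weighted form of Theorem 2 is modeled on Csörgő, Csörgő, Horváth, and Mason (1986). The auxiliary Lemma 2 adapts the replacement argument of Zhai (2018), whose theorem covers the case of one block. Related coordinatewise couplings are studied by Ruan (2026).

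Theorem 3 follows the strategy of Darling and Erdős (1956), Eicker (1979), and Jaeschke (1979), and the supremum test resembles higher criticism (Donoho and Jin, 2004). The stationary process in those works is the Ornstein–Uhlenbeck process. Here it is differentiable, so the normalization has no $\log\log\log n$ term.

We do not claim that the power of the logarithm in Theorem 2 is optimal, and we have not studied power against association. Limits of Darling–Erdős type are typically approached slowly. Since the null law of $M_n^\pm$ depends only on $n$ and $d$, finite-sample critical values can be simulated.

## Appendix 1: Derivation of $\mu(r)$ and $\nu(r)$

We regard functions on $T$ as random variables by evaluating them at $X$. A dot denotes $t\,\partial/\partial t$.

The coordinates $\lambda_i$ are negatively associated (Joag-Dev and Proschan, 1983). In particular, for bounded monotone $\phi\ge0$,
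$$\mathbf E\prod_i\phi(U_i)\le(\mathbf E\phi(U_0))^k,\qquad\mathbf{Var}\sum_i\phi(U_i)\le k\,\mathbf E\phi(U_0)^2.\tag6$$
For $x_i\ge0$ we have $P(\lambda_i>x_i\text{ for all }i)=(1-\sum x_i)_+^d$. Inclusion–exclusion then gives
$$P(\max_i\lambda_i\le y)=F(y),\qquad P(\lambda_0\in dx,\ \max_i\lambda_i\le y)=F_1(x,y)\,dx.\tag7$$

**Lemma 1:**

*(a) $G$ is concave and $C^1$ on $[0,\infty)$, and $1-e^{-u}\le G(u)\le u$. We have $G(u)=u$ for $u\le k2^{-d}$, and $G(u)\to1-e^{-u}$ as $d\to\infty$. The function $H(u)=\bar G(u)+uG'(u)$ is nonincreasing, and $\bar G(u)\le H(u)\le\min(1,3e^{-u/2})$.*

*(b) For $t>0$, both $b_t$ and $\dot b_t$ lie in $[0,t]$. Moreover $\mathbf{Var}\,b_t\le1/(2kt)$ and $\mathbf{Var}\,\dot b_t\le C/(kt)$.*

*(c) Let $a_t^0=(1-G(V)/t)_+$ and $g_t=\tilde f_t-a_t^0$. For $t\le1/2$, we have $|g_t|\le Ct$, $\|\dot g_t\|_2\le Ct$, and $|\sqrt\nu-\sqrt{t/3}|\le Ct$.*

**Proof:** (a) Write $u=k(1-y)^d$. By symmetry, $G'(u)=P(v(X)=0\mid\lambda_0=y)$. Given $\lambda_0=y$, the other coordinates divided by $1-y$ are uniform on a simplex with $d\ge2$ vertices. So $G'(u)$ is the probability that their maximum is at most $y/(1-y)$. This is continuous and nonincreasing in $u$, and vanishes at $u=k$.

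The union bound gives $G(u)\le u$. Equality holds for $y\ge1/2$, since the events $\{\lambda_i>y\}$ are then disjoint. By (6), $\bar G(u)\le(1-u/k)_+^k\le e^{-u}$.

Next, $\bar G(u)=F(y)$. For fixed $u>0$ we have $y=O(d^{-1}\log d)$. Hence $\binom kj(1-jy)_+^d$ tends to $u^j/j!$, and it is bounded by $u^j/j!$. Dominated convergence gives the limit.

Finally, $1-H(u)=\int_0^u(G'(s)-G'(u))\,ds$ is nonnegative and nondecreasing, and $uG'(u)\le2\bar G(u/2)$.

(b) We have $\dot b_t=k^{-1}\sum_itU_iG'(tU_i)=k^{-1}\sum_i(H-\bar G)(tU_i)$. Use $G'\le1$, and apply (6) to $\bar G(t\,\cdot)$ and $H(t\,\cdot)$.

(c) If $G(V)\ge t$, then $a_t=a_t^0=0$. Otherwise (a) gives $V\le2t$ and $0\le V-G(V)\le V^2/2\le2t^2$. Hence $|a_t-a_t^0|\le2t$. Since $\dot a_t=(V/t)\mathbf I\{V<t\}$, and likewise for $a_t^0$,
$$|\dot a_t-\dot a_t^0|\le2t+\mathbf I\{G(V)<t\le V\}.$$
The last event has probability $t-G(t)\le t^2/2$. The bounds on $g_t$ follow from (b) and $\mathbf Ef_t=2\mathbf Eb_t$. As $G(V)$ is uniform, $\|a_t^0\|_2^2=t/3$, which gives the last claim. ∎

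**Proof of Theorem 1:** *General $r$.* Let $A=1-a_t$ and $B=1-b_t$. Since $\bar G(t(1-x)^d)=\Psi(x)$,
$$A=\int_0^1\mathbf I\{\max_i\lambda_i\le y_r(z)\}\,\pi_d(z)\,dz,\qquad B=\frac1k\sum_i\Psi(\lambda_i).$$
We have $\mu=\mathbf EB$ and $\nu=\mathbf EA^2+2\mathbf EAB+\mathbf EB^2-4\mu^2$. Here $\mathbf EA^2=\int_0^12u\bar G(tu)\,du$, in which we substitute $u=(1-x)^d$. By symmetry $\mathbf EAB=\mathbf E[A\Psi(\lambda_0)]$, which is evaluated by (7). The densities of $\lambda_0$ and $(\lambda_0,\lambda_1)$ are $\pi_d(x)$ and $d(d-1)(1-x-z)^{d-2}$, and these give $\mathbf EB$ and $\mathbf EB^2$. The integral formulas follow.

*The case $r\ge2$.* Now $G(u)=u$ on $[0,t]$. So $b_t=r^{-d}\sum_iU_i$, $\mathbf Ea_t=\mathbf Eb_t=t/2$, and $\mathbf Ea_t^2=t/3$. Given $\lambda_0=1-s$, the ratio $\lambda_1/s$ is Beta$(1,d-1)$, with $j$th moment $1/\binom{d+j-1}j$. Thus $\mathbf E[U_1\mid\lambda_0=1-s]=\sum_j\gamma_js^j$. With $\psi(s)=s^d+d\sum_j\gamma_js^j$,
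$$\mathbf Eb_t^2=\frac{kd}{r^{2d}}\int_0^1\psi(s)s^{2d-1}\,ds=\frac k{r^{2d}}\Big[\frac13+\sum_j\frac{\gamma_jd^2}{2d+j}\Big],$$
$$\mathbf Ea_tb_t=\frac{kd}{r^d}\int_0^{1/r}(1-r^ds^d)\psi(s)s^{d-1}\,ds=\frac k{r^{2d}}\Big[\frac1{6r^d}+\sum_j\frac{\gamma_jd^3r^{-j}}{(d+j)(2d+j)}\Big].$$
Then $\nu=t/3+2\mathbf Ea_tb_t+\mathbf Eb_t^2-t^2$ is (4).

*The estimates (5).* The first follows from (2) and $(1-u)_+\le\bar G(u)\le e^{-u}$. The upper bound on $\nu$ follows from Lemma 1(b), $t\le k$, $\mathbf Ea_t^2\le t$, and $\mathbf E(1-a_t)^2\le\mathbf EV^2/t^2\le2/t^2$.

For the lower bound we first show that $\nu>0$. The function $b_t$ is $C^1$ in the interior of $T$, but $a_t=(1-r^d(1-\max\lambda_i)^d)_+$ is not. If $r<2$, differentiability fails where $\lambda_0=\lambda_1$ is slightly below $1/2$. If $r\ge2$, it fails where $\lambda_0=1-1/r$. So the continuous function $f_t$ is not constant, and $\nu>0$.

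Suppose now that $\nu/\min(t,t^{-2})\to0$ along some sequence of pairs $(d,t)$ with $t\le k$. By Lemma 1(c), $t$ stays away from $0$. Since $\nu$ is positive and continuous in $t$ for each $d$, we must have $d\to\infty$. Pass to a subsequence with $t\to t_*\in(0,\infty]$. By Lemma 1(b),
$$t\sqrt\nu\ge\sqrt{\mathbf{Var}\min(V,t)}-\sqrt{t/(2k)}.$$
By Lemma 1(a), the first term converges to the standard deviation of $\min(E,t_*)$, where $E$ is standard exponential. If $t_*<\infty$, this limit is positive and the second term tends to $0$. If $t_*=\infty$, the limit is $1$ and the second term is at most $2^{-1/2}$. Either case contradicts $t^2\nu\to0$. ∎

## Appendix 2: Two Auxiliary Inequalities

Let $W_2$ be the quadratic Wasserstein distance, the smallest $L^2$ distance over all couplings. For a centered square-integrable vector $Y$ in a separable Hilbert space, let $\Delta_n(Y)$ be the $W_2$ distance between a sum of $n$ independent copies of $Y$ and the centered Gaussian law with the covariance of that sum. Coupling the two sums and the two Gaussians in the natural way gives
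$$|\Delta_n(Y)-\Delta_n(\hat Y)|\le2\sqrt n\,\|Y-\hat Y\|_2.\tag8$$

We use Theorem 1 of Peyre (2018): for probability measures $P_0,P_1$ on a Euclidean space,
$$W_2(P_1,P_0)\le2\sup\Big\{\int\phi\,d(P_1-P_0):\ \phi\in C^1,\ \int|\nabla\phi|^2dP_0\le1\Big\}.\tag9$$

**Lemma 2:** *Let $Y=(Y^{(1)},Y^{(2)},\dots)$ be centered, with arbitrarily dependent blocks $Y^{(j)}\in\mathbb R^{M_j}$. Suppose that $|Y^{(j)}|\le\beta_j$ and $\mathbf E|Y^{(j)}|^2\le p_j\beta_j^2$, where $\beta_j,p_j>0$ and $\bar\beta=\sum_j\sqrt{M_j}\beta_j<\infty$. Then*
$$\Delta_n(Y)\le C\sum_j\sqrt{M_j}\,\beta_j\log(e+np_j).$$

**Proof:** By (8) we may assume that there are finitely many blocks. Let $\Sigma$ be the covariance of $Y$. Let $K_0$ be block diagonal with $j$th block $8\bar\beta\beta_jM_j^{-1/2}I$, and put $K_i=K_0+i\Sigma$. Then
$$\operatorname{tr}K_0=8\bar\beta^2,\qquad|K_0^{-1/2}Y|^2\le1/8.$$
Add an independent $\mathcal N(0,K_0)$ vector to both sums, and replace the summands by Gaussians one at a time. Convolution does not increase $W_2$, so
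$$\Delta_n(Y)\le2\sqrt8\,\bar\beta+\sum_{i=1}^n\omega_i,\qquad\omega_i=W_2\big(\mathcal L(Y)*\mathcal N(0,K_{i-1}),\ \mathcal N(0,K_i)\big).$$

Fix $i$, write $K=K_i$, and work in an orthonormal eigenbasis of $K$, with eigenvalues $\kappa_a$. Let $\xi=K^{-1/2}Y$ have covariance $\Lambda$. Then $|\xi|^2\le1/8$ and $\Lambda\preceq I/i$. Let $\eta\sim\mathcal N(0,\Lambda)$ be independent of $\xi$, and let $\zeta=\xi+\sqrt{-1}\,\eta$.

After scaling by $K^{-1/2}$, the two measures in $\omega_i$ become $\mathcal L(\xi)*\mathcal N(0,I-\Lambda)$ and $\mathcal N(0,I)$. Their density ratio grows at most exponentially, so it is square integrable. Comparing generating functions shows that the Hermite polynomial $\mathrm{He}_\alpha$ has mean $\mathbf E\zeta^\alpha$ under the first measure. This mean is zero for $|\alpha|=1,2$.

The polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are orthonormal. Their gradients in the unscaled coordinates are orthogonal, with squared norms $\sum_a\alpha_a/\kappa_a$. Thus (9) gives
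$$\frac{\omega_i^2}4\le\sum_{|\alpha|\ge3}\frac{|\mathbf E\zeta^\alpha|^2}{\alpha!\sum_a\alpha_a/\kappa_a}\le\sum_{l\ge3}\frac1{l!}\sum_{a_1,\dots,a_l}\frac{|\mathbf E\zeta_{a_1}\cdots\zeta_{a_l}|^2}{\kappa_{a_1}^{-1}+\kappa_{a_2}^{-1}}.$$
Since $\mathbf E\zeta\zeta^*=2\Lambda\preceq2I/i$, every square-integrable $\psi$ satisfies $\sum_a|\mathbf E\zeta_a\psi|^2\le(2/i)\mathbf E|\psi|^2$. Apply this to the sum over $a_3$, and then sum over the other indices. With $Q_s(z)=\sum_a\kappa_ae^{-s\kappa_a}|z_a|^2$, we obtain
$$\omega_i^2\le\frac8i\int_0^\infty\mathbf E\big[e^{|\zeta|^2}Q_s(\zeta)^2\big]\,ds.$$

We now remove $\eta$. We have $|\zeta|^2\le1/8+|\eta|^2$ and $Q_s(\zeta)=Q_s(\xi)+Q_s(\eta)$. Since $\operatorname{tr}\Lambda\le1/8$, we also have $\mathbf Ee^{2|\eta|^2}=\det(I-4\Lambda)^{-1/2}\le\sqrt2$. Minkowski's inequality gives $\|Q_s(\eta)\|_4\le C\,\mathbf EQ_s(\eta)=C\,\mathbf EQ_s(\xi)$. By the Cauchy–Schwarz inequality,
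$$\omega_i^2\le\frac Ci\int_0^\infty\mathbf EQ_s(\xi)^2\,ds=\frac Ci\int_0^\infty\mathbf E\langle Y,e^{-sK}Y\rangle^2\,ds.$$

Let $\Pi_j$ be the projection on block $j$. From $\Sigma\preceq K/i$ and $YY^\top\preceq K$ we get $\mathbf E[|Y^{(j)}|^2YY^\top]\preceq\beta_j^2\min(1/i,p_j)K$. Since $\int_0^\infty Ke^{-2sK}ds=I/2$,
$$\int_0^\infty\mathbf E\langle\Pi_jY,e^{-sK}Y\rangle^2ds\le\int_0^\infty\mathbf E\big[|Y^{(j)}|^2|\Pi_je^{-sK}Y|^2\big]ds\le\tfrac12M_j\beta_j^2\min(1/i,p_j).$$
Minkowski's inequality over $j$ yields $\omega_i\le C\sum_j\sqrt{M_j}\beta_j\min(1/i,\sqrt{p_j/i})$. Finally, $\sum_{i\le n}\min(1/i,\sqrt{p/i})\le C\log(e+np)$. ∎

For $j\in\mathbb Z$ let $I_j=[e^j,e^{j+1}]$.

**Lemma 3:** *For all real weights $w_{il}$ and all $j\in\mathbb Z$,*
$$\mathbf E\sup_{t\in I_j}\Big|\sum_{i\ne l}w_{il}\,\tilde q_t(X_i,X_l)\Big|^2\le Ce^{-|j|}\sum_{i\ne l}w_{il}^2.$$

**Proof:** By left continuity and monotone convergence, it suffices to treat finitely many $t$. The decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1) bounds the left side by $C$ times the same expression with the second arguments taken from an independent copy $(X_l')$ of the sample. The kernel $\tilde q_t$ is $q_t$ centered in each argument. Symmetrizing in each sample in turn therefore gives the bound
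$$C\,\mathbf E\sup_{t\in I_j}\Big|\sum_{i\ne l}\varepsilon_i\varepsilon_l'w_{il}\,q_t(X_i,X_l')\Big|^2,$$
with independent random signs $\varepsilon_i,\varepsilon_l'$.

Condition on both samples. List the pairs with $q_{e^{j+1}}=1$ in the order in which $q_t$ becomes $1$ as $t$ increases. Each sum above is an initial partial sum of this list. By two applications of Khintchine's inequality, the sum over any segment of the list has fourth moment at most $9(\sum w_{il}^2)^2$, where the last sum is over that segment.

Theorem 1 of Móricz (1976) states that, under this condition, the largest absolute partial sum has fourth moment at most $C(\sum w_{il}^2)^2$, with the sum over the whole list. Its conditional second moment is therefore at most $C\sum w_{il}^2q_{e^{j+1}}(X_i,X_l')$. As $\mathbf Eq_t\le t$, this proves the claim for $j<0$.

For $j\ge0$, apply the same argument to $1-q_t$, with $t$ decreasing. Its centered kernel is $-\tilde q_t$, and its mean is at most $1/t$. ∎

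## Appendix 3: Proofs of Theorem 2 and Proposition 1

Let $\mathbb W$ be the isonormal Gaussian process on $L^2$ of the uniform law on $T$. Suppose that $\phi_t=\phi_{e^j}+\int_{e^j}^t\dot\phi_s\,ds/s$ on $I_j$. Applying $\mathbb W$ under the integral gives a continuous version of $\mathbb W(\phi_t)$, and Minkowski's inequality gives
$$\Big\|\sup_{t\in I_j}|\mathbb W(\phi_t)|\Big\|_4\le C\sup_{t\in I_j}\big(\|\phi_t\|_2+\|\dot\phi_t\|_2\big).\tag{10}$$
We take $Z=-\mathbb W(\tilde f_t)/\sqrt\nu$, which has the required covariance.

**Proof of Theorem 2:** Let $j$ range over the integers with $-1-\log n<j\le\log\min(n,k)$. The intervals $I_j$ then cover all $t\le k$ with $m\ge1$. Put
$$L_j=2+\log n-|j|\ge1,\qquad w_j=e^{\max(j,0)/2}L_j^{-3}.$$
For such $t\in I_j$ we have $\log(em)\asymp L_j$. So (3) and (5) give
$$\frac{\sqrt m}{\log^3(em)}|R_n-Z|\le Cw_j\big(|S_n(t)-\sqrt n\,\mathbb W(\tilde f_t)|+|D_n(t)|\big).$$
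By Lemma 3, $\sum_jw_j^2\,\mathbf E\sup_{I_j}D_n^2\le C\sum_jL_j^{-6}\le C$. It remains to find a coupling with
$$\mathbf E\max_jw_j^2\sup_{t\in I_j}|S_n(t)-\sqrt n\,\mathbb W(\tilde f_t)|^2\le C.\tag{11}$$

*Step 1: regularity in $t$.* For absolutely continuous $\phi$ on $[0,1]$, let $\|\phi\|_*$ be $\sup|\phi|$ plus the total variation of $\phi'$. Define $\phi_j(s)=f_{e^{j+s}}(X)$ for $j<0$, and $\phi_j(s)=f_{e^{j+s}}(X)-2$ for $j\ge0$.

The function $\dot a_t=(V/t)\mathbf I\{V<t\}$ jumps once and then decreases. Its variation on an interval is thus at most twice its supremum there. The function $\dot b_t=k^{-1}\sum_i(H-\bar G)(tU_i)$ is a difference of two nonincreasing functions. Lemma 1(a) therefore gives
$$\|\phi_j\|_*\le C\big(\mathbf I\{V\le e^{j+1}\}+e^j\big)\quad(j<0),\qquad\|\phi_j\|_*\le Ce^{-j}\,\Xi_j\quad(j\ge0),$$
where
$$\Xi_j=V+\sum_{i=0}^d\frac{e^j}k\exp(-e^jU_i/2).$$
Since $e^j\le k$, each term of this sum lies in $[0,1]$, and its mean is at most $2/k$. By (6), $\mathbf Ee^{\Xi_j-V}\le(1+4/k)^k\le e^4$. Together with $\mathbf Ee^{V/2}\le2$, this gives $\mathbf Ee^{\Xi_j/4}\le C$.

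Put $\hat\phi_j=\phi_j$ for $j<0$, and $\hat\phi_j=\phi_j\mathbf I\{\Xi_j\le16\log n\}$ for $j\ge0$. For $j\ge0$ we then have
$$\mathbf E\|\phi_j-\hat\phi_j\|_*^2\le Ce^{-2j}n^{-2}.\tag{12}$$

*Step 2: passage to a Hilbert space.* For a dyadic interval $I\subset[0,1]$, let $c_I(\phi)$ be the value of $\phi$ at the midpoint minus its average at the endpoints. Let $\mathcal C\phi$ consist of the block $(\phi(0),\phi(1))$ and, for each $l\ge0$, the block $(2^{l/4}c_I(\phi))_{|I|=2^{-l}}$ of dimension $2^l$. For continuous $\phi$, the Faber–Schauder expansion gives
$$\sup|\phi|\le|\phi(0)|+|\phi(1)|+\sum_l\max_{|I|=2^{-l}}|c_I(\phi)|\le C|\mathcal C\phi|.\tag{13}$$
Also $|c_I(\phi)|$ is at most $|I|/4$ times the variation of $\phi'$ inside $I$. So the block of level $l$ has norm at most $2^{-3l/4}\|\phi\|_*$.

*Step 3: the coupling.* Let $Y=(w_j\,\mathcal C(\phi_j-\mathbf E\phi_j))_j$, and define $\hat Y$ in the same way from the $\hat\phi_j$. By (12), $\|Y-\hat Y\|_2\le C/n$.

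Apply Lemma 2 to $\hat Y$, with blocks indexed by $(j,l)$. The endpoint block obeys the same bounds as level $0$. By Steps 1 and 2 we may take
$$\beta_{jl}=C\,2^{-3l/4}L_j^{-3},\quad p_{jl}=e^j\qquad(j<0),$$
$$\beta_{jl}=C\,2^{-3l/4}e^{-j/2}L_j^{-3}\log n,\quad p_{jl}=1\qquad(j\ge0).$$
The series $\sum_l2^{l/2}2^{-3l/4}$ converges. Using (8),
$$\Delta_n(Y)\le C+C\sum_{j<0}L_j^{-2}+CL_0^2\sum_{j\ge0}e^{-j/2}L_j^{-3}\le C,$$
where the last step uses $L_0\le(1+j)L_j$ for $j\ge0$.

The two laws compared in $\Delta_n(Y)$ are those of the weighted coefficient vectors of $S_n(t)$ and $\sqrt n\,\mathbb W(\tilde f_t)$. Take an optimal coupling of these vectors. Extend it by regular conditional distributions to a coupling of the sample and $\mathbb W$. Then (13) gives (11). ∎

**Proof of Proposition 1:** (a) Let $L=-S_n(t)/\sqrt{n\nu}$. Since $|\tilde f_t|\le2$, we have $\mathbf EL^4\le3+4/(n\nu)\le C$. By Lemma 1(c), $\mathbf E\tilde f_t^3=t/4+O(t^2)$, so $|\mathbf EL^3|\ge c\,m^{-1/2}$ for small $t$. On the other hand,
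$$|\mathbf EL^3|=|\mathbf E(L-Z)(L^2+LZ+Z^2)|\le C\|L-Z\|_2.$$
Lemma 3 gives $\|R_n-L\|_2\le Cn^{-1/2}=C\sqrt{t/m}$. The claim follows for $t_0$ small enough.

(b) Along a subsequence, $t\to0$ or $t\to\infty$. In the first case, $\rho_n\le1$ and (5) give $R_n\le C\sqrt m$, so $R_n$ is bounded above by a constant. In the second case, $h_{12}^2\ge h_{12}$ gives $\mathbf{Var}\,h_{12}\ge2\mu-4\mu^2\ge c/t$. Hence
$$\mathbf{Var}R_n=\frac{n-2}{n-1}+\frac{\mathbf{Var}\,h_{12}}{2(n-1)\nu}\ge1+\frac cm-o(1).$$
Each conclusion rules out $\|R_n-Z\|_2\to0$. ∎

## Appendix 4: Proof of Theorem 3

Let $\ell=\log n$, and call $[\ell/n,1/\ell]$ the central range of $t$. Since $k\le n$, Theorem 2 applies on all of $[1/n,k]$. It gives $\sup|R_n-Z|=O_P(1)$ there, and $\sup|R_n-Z|=O_P(\ell^{-1/3})$ on the central range.

*Step 1: outside the central range.* We show that
$$\sup_{t\notin[\ell/n,\,1/\ell]}|R_n|=O_P\big((\log\ell)^{1/4}\big).\tag{14}$$

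First let $t\le1/n$, and put $B_n(t)=\#\{i:V(X_i)<t\}$. A missing arc must start at one of these points, so $n(1-\rho_n)\le B_n(t)$. By (5),
$$\sup_{t\le1/n}|R_n|\le C+\frac{C\,B_n(1/n)}{\sqrt{n\min_iV(X_i)}}=O_P(1),\tag{15}$$
where the last step uses $G(u)\le u$.

Next, $[1/n,\ell/n]\cup[1/\ell,1]$ is covered by $O(\log\ell)$ intervals $I_j$ with $j<0$. For $t\le1$ we have $\|f_t\|_2+\|\dot f_t\|_2\le C\sqrt t$. So (5) and (10) give $\mathbf E\sup_{I_j}Z^4\le C$. Summing over these intervals shows that $\sup|Z|=O_P((\log\ell)^{1/4})$ on their union.

Finally let $1\le t\le k$. The identity $ta_t=t-V+(V-t)_+$ gives
$$t\tilde f_t=-\tilde V+\tilde\chi_t,\qquad\chi_t=(V-t)_++tb_t.$$
By Lemma 1(a) and (b), the standard deviations of $\chi_t$ and $\dot\chi_t$ are at most $C(te^{-t/2}+\sqrt{t/k})$ for all $t\ge1$. The suprema of this bound over $I_j$, $0\le j\le\log k$, have bounded sum. By (5), $|Z|\le C|\mathbb W(t\tilde f_t)|$, so (10) gives $\sup_{[1,k]}|Z|=O_P(1)$. This proves (14).

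*Step 2: the central range.* Let $Z^0(t)=-\sqrt{3/t}\;\mathbb W(a_t^0)$ for $t\le1$. As $G(V)$ is uniform,
$$\mathbf Ea_t^0a_{t'}^0=\frac t2-\frac{t^2}{6t'}\qquad(t\le t'\le1).$$
Hence $Z^0$ is stationary in $\log t$. Whatever the dimension, its covariance at lag $\tau$ is
$$\tfrac32e^{-|\tau|/2}-\tfrac12e^{-3|\tau|/2}=1-\tfrac38\tau^2+o(\tau^2).$$

We use the following result (Leadbetter, Lindgren, and Rootzén, 1983, Sections 8.2 and 11.1). Let a continuous centered stationary Gaussian process have covariance $1-\omega\tau^2/2+o(\tau^2)$ at $0$, with $\omega>0$, and $o(1/\log\tau)$ at infinity. Let $L\to\infty$, and let $u_\pm\to\infty$ satisfy $L\frac{\sqrt\omega}{2\pi}e^{-u_\pm^2/2}\to\vartheta_\pm$. Then the process stays in $[-u_-,u_+]$ throughout $[0,L]$ with probability tending to $e^{-\vartheta_+-\vartheta_-}$.

Here $\omega=3/4$, $L=\ell-2\log\ell$, and $e^{-u_n(x)^2/2}=e^{-x}/\ell$. So the extremes of $Z^0$ on the central range have the limit law stated in the theorem. In particular, $\sup|Z^0|=O_P(\sqrt{\log\ell})$ there.

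By Lemma 1(c) and (10), $\mathbf E\sup_{I_j}\mathbb W(g_t)^2/\nu\le Ce^j$ for each $I_j$ meeting the central range. These bounds sum to $O(1/\ell)$. Thus, uniformly on that range,
$$Z=\sqrt{t/(3\nu)}\,Z^0-\mathbb W(g_t)/\sqrt\nu=(1+O(\ell^{-1/2}))Z^0+O_P(\ell^{-1/2}).$$
It follows that $\sup|R_n-Z^0|=O_P(\ell^{-1/3})$ on the central range.

A perturbation of size $o((\log\ell)^{-1/2})$ changes $u_n(x)$ into $u_n(x+o(1))$, and so does not affect the limit. The bound (14) is $o_P(u_n(x))$, so the other values of $t$ do not affect it either. ∎

## Appendix 5: Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4:** Write $\delta=\delta_n$. Start with a null sample, and let $\mathcal K=\{i:V(X_i)\le\delta\}$. For large $n$, $|\mathcal K|$ is binomial with parameters $n$ and $\delta$. Replace the points indexed by $\mathcal K$ with independent uniform points of $\{V>\delta\}$. The result is a sample from $H^S(\delta)$, whose statistics we mark with a prime. If $n\delta\to0$, the two samples coincide with probability tending to one.

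Each replacement affects at most $2(n-1)$ ordered pairs, so
$$|R_n'-R_n|\le2|\mathcal K|/\sqrt{n\nu}.\tag{16}$$
Together with Theorem 2, this proves (a).

For (b), we have $n\delta=\theta\log\ell$. On $t\ge\ell/n$, the bound (16) is $O_P(\ell^{-1/2}\log\ell)$. By Appendix 4,
$$P\Big(\sup_{t\ge\ell/n}R_n'>u_n(x_\alpha)\Big)\to\alpha.\tag{17}$$

Now let $t\le\ell/n$. With probability tending to one, every replacement point has $V>\ell/n$, and so has all its outgoing arcs. Among the pairs $(i,l)$ with $i\notin\mathcal K$ and $l\in\mathcal K$, at most $B_n(\ell/n)|\mathcal K|=O_P(\ell\log\ell)$ change status.

The empirical distribution functions of $U_0,\dots,U_d$ in the null sample are uniformly within $O_P(n^{-1/2})$ of the uniform one. Hence $(n-1)^{-1}\sum_{l\ne i}q_t(X_i,X_l)=a_t(X_i)+O_P(n^{-1/2})$, uniformly in $i$ and $t$. Therefore, uniformly in $t\le\ell/n$,
$$n(\rho_n'-\rho_n)=\sum_{i\in\mathcal K}a_t(X_i)+o_P(1).$$

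By Chebyshev's inequality, $|\mathcal K|/(n\delta)\to1$ and $\sum_{i\in\mathcal K}V(X_i)/(n\delta^2)\to1/2$ in probability. Also $\nu\sim t/3$ uniformly in $t\le\ell/n$. Put $z=\delta/t$. Using (14), we obtain, uniformly in $\delta\le t\le\ell/n$,
$$R_n'=\sqrt{n\delta}\,\Big(\sqrt{3z}\,(1-z/2)+o_P(1)\Big).$$
The maximum of $3z(1-z/2)^2$ on $[0,1]$ is $8/9$, attained at $z=2/3$.

For $t\le\delta$ the new digraph is complete, so $R_n'\le(1+o(1))\sqrt{3n\delta/4}$. As $3/4<8/9$,
$$\frac{\sup_{t\le\ell/n}R_n'}{u_n(x_\alpha)}\ \xrightarrow{\ P\ }\ \sqrt{4\theta/9}.$$
Together with (17), this proves (b). ∎

**Proof of Corollary 1:** Condition on $\mathcal Y$ and on the cell containing each sample point, and assume that $J(d+\ell^2)\le n/2$. Then $n'\ge n-J\ge n/2>d$. Map the retained points to $T$ by their barycentric coordinates. They form a uniform sample of size $n'$; let $R_{n'}$ be its one-simplex statistic.

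Apply (3) to this sample and to each cell. The linear terms agree, so $\sqrt{n'\nu}\,(\bar R-R_{n'})$ is a sum of the form in Lemma 3, with $\sum w_{il}^2\le8J$. By (5),
$$\mathbf E\sup_{t\in I_j,\ t\le k}|\bar R-R_{n'}|^2\le CJ\max(1,e^j)/n.$$
Summing over $j$ shows that $\sup|\bar R-R_{n'}|$ is $O_P(\ell^{-1/2})$ on $[1/n',1]$ and $O_P(1)$ on $[1,k]$. For $t\le1/n'$, the argument for (15) applies unchanged, because $n'(1-\bar\rho)\le B_{n'}(t)$.

Both steps of Appendix 4 therefore hold for $\bar R$, and $\log\log n'=\log\log n+o(1)$. The conditional probabilities converge along every sequence of conditioning values with $J(d+\ell^2)\le n/2$, and hence uniformly over such values. Taking expectations completes the proof. ∎
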